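# The Noise Cost of Approaching Capacity with Real LDPC Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a real-valued low-density parity-check (LDPC) code amplifies the workers' rounding errors when it is used to recover the results of stragglers. Suppose that the redundancy exceeds the expected number of stragglers by a factor $1+\epsilon$. A dense Gaussian code then multiplies the error variance by order $1/\epsilon$. We show that iteratively decodable LDPC ensembles with $\pm1$ entries are far worse. Under a mild bound on the check degrees, every decoder multiplies the variance by at least $\exp\big((1-o(1))(18\zeta(3)/\epsilon)^{1/3}\big)$. The usual peeling decoder multiplies it by at least $\exp\big((1-o(1))(27/\epsilon)^{1/2}\big)$. We construct ensembles that attain each bound, so both constants are sharp. We also determine the best possible distribution of the lost precision across the coordinates.

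## 1 Introduction

An iterative computation spread over many servers moves at the pace of the slowest ones, the *stragglers*. For linear computations, an erasure code removes this dependence: the workers' responses form a codeword, and the master fills in the missing symbols [9]. These symbols are real numbers and carry rounding errors, which decoding can magnify.

Maity, Rawat and Mazumdar [11] proposed to run gradient descent for least squares by encoding the second moment $M=X^TX$ of the data with a real LDPC code. One reason they give for this choice is that it avoids the poor noise stability of Vandermonde matrices. Their analysis assumes exact arithmetic, so it leaves open how stable an LDPC code actually is.

The question matters most when redundancy is scarce. Let each of $N$ workers straggle with probability $q$, and let the code have $(1+\epsilon)qN$ parity checks. We call $\epsilon$ the *overhead*. In exact arithmetic, peeling succeeds at arbitrarily small overhead if the degree distributions are well chosen [10, 16]. We determine what this costs in precision.

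**Our contributions.** We consider standard irregular ensembles with $\pm1$ entries for which peeling succeeds and whose check degrees are at most $\epsilon^{-1/4}$. The capacity-achieving sequences of [16] have check degrees of order $\log(1/\epsilon)$. Put
$$L=\big(18\zeta(3)/\epsilon\big)^{1/3}.$$

Let $V$ be the factor by which the best decoder amplifies the variance at a random missing coordinate. We show that, asymptotically, $\ln V/L$ stochastically dominates the cube root of a product of two independent uniform variables on $[0,1]$ (Theorem 1). In particular, $\ln\mathbb EV\ge(1-o(1))L$. The ill-conditioning thus belongs to the code itself and affects almost every coordinate. We then give ensembles that attain both this limit law and this mean (Theorem 2).

For the peeling decoder used in [11], the loss is larger. The least possible logarithm of its mean amplification is $(1+o(1))\sqrt{27/\epsilon}$ (Theorem 3).

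The main tool is a potential function that the distribution of the error variance minimizes. One of its terms is controlled by the area between the density evolution curves and penalizes large variances. Another penalizes three comparable variances meeting at a check. The balance of these two terms gives the cube root.

**Comparison with other relevant works.** Noise amplification under erasures has been studied for frames [6, 7], structured coded matrix computation [13] and dense random sign matrices [17]. Varshney [18] studies binary LDPC codes with faulty decoders. We know of no earlier asymptotic result on the conditioning of real LDPC ensembles near capacity.

The recursion that we analyze combines variances like resistors in series and in parallel. Its closest relative is the critical series-parallel graph of Hambly and Jordan [8]. Confirming a conjecture of [1], Morfe [12] and Chen, Duquesne and Shi [4] proved that its log-resistance after $n$ generations has scale $(9\zeta(3)n)^{1/3}$. Ding et al. [5] study the near-critical regime. The appearance of a cube root and of $\zeta(3)$ in such recursions is therefore known. The proofs in [4, 12] use comparison principles for a fixed binary rule. We need a stationary law, with bounds that hold uniformly over degree distributions, and our proof is variational.

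Our potential is a form of the Bethe free energy, and its descent follows the concave-convex argument of Yuille [20]. We use the area property of [2] and perturb the construction of [16]. The use of area to bound decoding steps in Section 4 follows Sason and Wiechman [15].

**Organization.** Section 2 gives the model and background. Section 3 treats optimal decoding, and Section 4 treats peeling. Table 1 collects the main notation.

*Table 1: List of notation*

| Symbol | Meaning |
|---|---|
| $q,\ \epsilon$ | Straggling probability and overhead |
| $\lambda,\ \rho$ | Edge-perspective degree distributions |
| $r,\ r_{\max}$ | Degree of a random check, and largest check degree |
| $f,\ g,\ \Gamma$ | Density evolution maps and the area between their curves |
| $R,\ S,\ V$ | Variances of variable messages, check messages and outputs |
| $s(x)$ | Upper quantile function of $\ln R$ |
| $\kappa,\ h$ | $\zeta(3)/3$ and $\ln^2(1/\epsilon)$ |

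## 2 System model and background

Let $\mathcal C=\{c\in\mathbb R^N:Hc=0\}$ have a $p\times N$ parity check matrix $H$ and a generator matrix $G$. In moment encoding, worker $v$ stores row $v$ of $GM$. The exact responses to a parameter vector $\theta$ form the codeword $c=GM\theta$.

**Assumption 1 (Stragglers and noise).** *Each worker straggles independently with a fixed probability $q\in(0,1)$. Every other worker $v$ delivers $c_v$ plus an error. The errors are independent and centered. We take their common variance as the unit.*

Let $V_v\in[0,\infty]$ be the least variance of a linear unbiased estimator of $c_v$ from the responses of the non-stragglers other than $v$. This quantity does not depend on whether $v$ straggles. For Gaussian errors, least squares is minimax. Every estimator of a missing $c_v$, linear or not, then has worst-case mean squared error at least $V_v$.

**Preliminary: LDPC ensembles.** The Tanner graph is drawn from the standard ensemble with edge-perspective degree polynomials $\lambda,\rho$, where $\lambda(0)=\rho(0)=0$. Its edges carry arbitrary signs $\pm1$. Write $I_\lambda=\int_0^1\lambda$ and $I_\rho=\int_0^1\rho$, so that
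$$p/N=I_\rho/I_\lambda=(1+\epsilon)q.$$
If $r$ is the degree of a uniformly chosen check, then $\rho(z)=I_\rho\mathbb E[rz^{r-1}]$. Define
$$f(x)=1-\rho(1-x),\qquad g(y)=q\lambda(y),\qquad \chi(x)=\rho''(1-x).$$

We use two standard facts [14, Ch. 3]. As $N\to\infty$, neighborhoods of bounded depth converge to those of the random tree with these degrees. On that tree, a round of peeling changes the erasure probability of a variable message from $x$ to $g(f(x))$.

**Assumption 2 (The ensemble).** *Peeling succeeds, that is, $g(f(x))<x$ on $(0,1]$. Moreover, $r_{\max}\le\epsilon^{-1/4}$.*

Both assumptions hold throughout. We first let $N\to\infty$ for a fixed ensemble, and then follow a sequence of ensembles with $\epsilon\to0$. Implied constants may depend on $q$. We put $\kappa=\zeta(3)/3$ and $h=\ln^2(1/\epsilon)$.

### 2.1 The area between the density evolution curves

Set $g^{-1}(x)=1$ for $x>q$, and let $\Gamma(x)=\int_0^x(g^{-1}-f)$. This function is nondecreasing and 1-Lipschitz. Computing the total area in either direction gives
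$$\Gamma(1)=\int_0^1\big(x-g(f(x))\big)f'(x)\,dx=\epsilon qI_\lambda=\frac{\epsilon I_\rho}{1+\epsilon}.\tag{1}$$
Since $\rho$ has nonnegative coefficients, $f'$ and $\chi$ are nonincreasing. Their logarithms are $O(r_{\max})$-Lipschitz on $[0,q]$.

Let $\omega(x)=\mathbb E(1-x)^r$. For $w\in(0,1)$, define $a_w$ by $\omega(a_w)=w$, and put $\Theta(w)=w(1-\ln w)$.

**Lemma 1.** *(a) For fixed $w$, we have $(1-w)/r_{\max}\le a_w=o(1)$ and*
$$\mathbb P[\mathrm{Bin}(r,a_w)\le1]\le\Theta(w)+o(1).$$
*(b) Uniformly in $0\le a<b\le1$,*
$$\Big(\int_a^b\chi^{1/3}\Big)^3\ge27I_\rho\big(\omega(a)-3\omega(b)^{1/3}-o(1)\big).$$

*Proof.* We have $I_\rho\omega(q)=\Gamma(1)-\Gamma(q)\le\epsilon I_\rho$. Hence $r\to\infty$ in probability, and $a_w\to0$. The lower bound on $a_w$ is Bernoulli's inequality. Given $r$, the probability in (a) is at most $\Theta((1-a_w)^r)/(1-a_w)$. Concavity of $\Theta$ proves (a).

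For (b), write $\chi(x)=I_\rho\mathbb E[r(r-1)(r-2)(1-x)^{r-3}]$. By the reverse Minkowski inequality with exponent $1/3$, the left side is at least
$$27I_\rho\,\mathbb E\Big[\frac{(r-1)(r-2)}{r^2}\big((1-a)^{r/3}-(1-b)^{r/3}\big)^3\Big].$$
The expression in brackets is at least $(1-a)^r-3(1-b)^{r/3}-3/r$. Jensen's inequality finishes the proof. ∎

## 3 Optimal decoding: A variational principle for the noise

### 3.1 The limiting error variance

On a tree, a check estimates one neighbor by a signed sum of estimates of the others, so variances add. A variable averages its independent estimates with inverse-variance weights, so reciprocal variances add. This is Gaussian belief propagation [19]. The variances obey
$$S=\sum_{i=1}^{m}R_i,\qquad R'=\Big(W+\sum_{j=1}^{m'}\frac1{S_j}\Big)^{-1},\qquad V=\Big(\sum_{j=1}^{l}\frac1{S_j}\Big)^{-1}.\tag{2}$$
Here $m,m'$ have generating functions $\rho,\lambda$, the integer $l$ is the degree of a uniformly chosen variable, and $W$ is Bernoulli$(1-q)$. Subscripts denote independent copies.

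The map $\mathsf T$ from the law of $R$ to that of $R'$ is continuous and stochastically monotone on laws on $[0,\infty]$. Its iterates from $R=\infty$ decrease to its largest fixed point. From now on, $R,S,V$ refer to this fixed point. They are finite almost surely by Assumption 2, but may have an atom at zero.

For a random check with inputs $R_1,\dots,R_r$, let $\Sigma$ be their sum and $R_{(2)}$ the second largest. Put $\pi_i=R_i/\Sigma$.

**Lemma 2.** *For bounded measurable $\phi$ with $\phi(0)=0$,*
$$I_\rho\,\mathbb E\sum_{i=1}^r\pi_i\,\phi\big(\pi_i(\Sigma-R_i)\big)=I_\lambda\,\mathbb E\Big[\frac1{1+WV}\,\phi\Big(\frac V{1+WV}\Big)\Big],\tag{3}$$
*where the sum is zero if $\Sigma=0$. The same identity holds at every almost surely finite fixed point of $\mathsf T$.*

*Proof.* Take $R,S$ independent, and consider $\mathbb E\big[\frac R{R+S}\phi\big(\frac{RS}{R+S}\big)\big]$. Expanding $S$ by (2) and symmetrizing over the edges of the check gives the left side. Expanding $R$ and symmetrizing over the edges of the variable gives the right side. ∎

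We have $\pi_iR_{(2)}\le\pi_i(\Sigma-R_i)\le rR_{(2)}$. The weights $\pi_i$ smaller than $e^{-h}$ sum to at most $r_{\max}e^{-h}=o(1)$. Taking $\phi=\mathbf 1_{(\tau,\infty)}$ therefore gives, uniformly in $\tau\ge1$,
$$\mathbb P[R_{(2)}>e^h\tau]-o(1)\ \le\ \mathbb P[V>\tau]\ \le\ (1+\epsilon)\,\mathbb P[R_{(2)}>\tau/r_{\max}].\tag{4}$$

We next show that a decoder gains nothing by looking beyond the tree.

**Proposition 1.** *For a fixed ensemble and a uniformly chosen $v$, the variable $V_v$ converges in law to $V$ as $N\to\infty$. Moreover, $\mathbb E(1+V)^{-1}\le\epsilon q/(1-q)$.*

*Proof.* Let $V_v^{(D)}\ge V_v$ be the variance obtained from $D$ rounds of (2), set to $\infty$ if the relevant neighborhood is not a tree. Letting $N$ and then $D$ grow shows that every subsequential limit $\bar V$ of $V_v$ is stochastically at most $V$.

Consider the orthogonal projection onto the restriction of $\mathcal C$ to the non-stragglers. Its diagonal entry at $v$ is the least squares variance there, namely $V_v/(1+V_v)$. Its trace differs from $\dim\mathcal C$ by at most the number of coordinates that peeling fails to recover. That number has mean $o(N)$. Thus, along the subsequence,
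$$(1-q)\,\mathbb E\frac{\bar V}{1+\bar V}=1-\lim\frac{\mathbb E\operatorname{rank}H}{N}.\tag{5}$$

We bound the rank by a vertex cover, in the spirit of [3]. Take the variables with $V_v^{(D)}<\eta$, together with the checks that have a neighbor with $V_v^{(D)}\ge\eta$. These nodes meet every edge, so their number is at least $\operatorname{rank}H$. On the infinite tree, a check has a neighbor with $V>0$ exactly when $R_{(2)}>0$. Letting $N\to\infty$, then $D\to\infty$, then $\eta\to0$, we get
$$\limsup\frac{\mathbb E\operatorname{rank}H}N\le\mathbb P[V=0]+\frac{I_\rho}{I_\lambda}\mathbb P[R_{(2)}>0]=\mathbb E\frac1{1+WV}.$$
The equality is (3) with $\phi=\mathbf 1_{(0,\infty)}$. By (5), $\mathbb E[\bar V/(1+\bar V)]\ge\mathbb E[V/(1+V)]$. Together with stochastic domination, this forces equality in law. The last claim follows from (5) and $\operatorname{rank}H\le p$. ∎

Define the nonincreasing function
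$$s(x)=\inf\{\sigma:\mathbb P[\ln R>\sigma]\le x\}.$$
Then $\ln R$ has the law of $s(\mathsf x)$ for a uniform *label* $\mathsf x\in(0,1)$.

Proposition 1 gives $\mathbb P[V>1]=1-O(\epsilon)$. By (4), all inputs of a check are at most $1/r_{\max}$ with probability $O(\epsilon)$. Hence, for fixed $w$ and small $\epsilon$,
$$s(a_w)\ge-\ln r_{\max}\ge-h/2.\tag{6}$$

### 3.2 A potential function

For $t>0$, put $q_t=q+(1-q)e^{-t}$ and
$$z(t)=\mathbb Ee^{-t/R},\qquad u(t)=1-\mathbb Ee^{-tR},$$
$$F(x)=\int_0^xf,\qquad A_t(x)=\int_0^x\lambda^{-1}\big(\min(1,x'/q_t)\big)\,dx'.$$
The functions $F$ and $A_t$ are convex and 1-Lipschitz.

Call $\tilde R$ *comparable* if it lies stochastically between $R/C$ and $CR$ for some constant $C\ge1$. We couple such variables through their labels and read $\ln(0/0)$ as zero. The symbol $\Delta$ denotes the value of an expression for $\tilde R$ minus its value for $R$. Define
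$$\mathcal P(\tilde R)=\int_0^\infty\Delta\big[A_t(z(t))-F(u(t))\big]\frac{dt}t.$$
Frullani's formula $\int_0^\infty(e^{-at}-e^{-bt})\,dt/t=\ln(b/a)$ shows that this integral converges absolutely, and that
$$|\mathcal P(\tilde R)|\le2\,\mathbb E|\ln(\tilde R/R)|.\tag{7}$$

**Lemma 3.** *Every comparable $\tilde R$ satisfies $\mathcal P(\tilde R)\ge0$.*

*Proof.* By (2), $\mathsf T(CR)$ is stochastically at most $CR$, and $\mathsf T(R/C)$ is at least $R/C$. So $\mathsf T$ preserves comparability with the same $C$.

We first show that $\mathsf T$ does not increase $\mathcal P$. Let $\tilde S,\tilde R'$ be obtained from $\tilde R$ by (2), and let $\tilde y(t)=\mathbb Ee^{-t/\tilde S}$. Denote the transforms of $\tilde R$ by $\tilde z,\tilde u$, and those of $\tilde R'$ by $\hat z,\hat u$. Then $\hat z=q_t\lambda(\tilde y)$, so $A_t'(\hat z)=\tilde y$. Also, $f(\tilde u)=1-\mathbb Ee^{-t\tilde S}$. Convexity gives
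$$\mathcal P(\tilde R')-\mathcal P(\tilde R)\le\int_0^\infty\tilde y\,(\hat z-\tilde z)\frac{dt}t-\int_0^\infty f(\tilde u)(\hat u-\tilde u)\frac{dt}t.$$
Take $\tilde S$ independent of the coupled pair $(\tilde R,\tilde R')$. By Frullani's formula, both integrals equal
$$\mathbb E\Big[\ln\frac{\tilde R'}{\tilde R}-\ln\frac{\tilde R'+\tilde S}{\tilde R+\tilde S}\Big].$$
Thus $\mathcal P(\tilde R')\le\mathcal P(\tilde R)$.

We next show that the iterates converge to $R$. The iterates of $CR$ decrease to a fixed point at least as large as $R$, hence to $R$. The iterates of $R/C$ increase to a fixed point $R_-$, which is at most $R$ and has the same atom at zero. Apply (3) with $\phi=\mathbf 1_{(0,\infty)}$ to both fixed points. Its left side depends only on that atom, and so does $\mathbb P[V=0]$. Therefore $\mathbb E(1+V_-)^{-1}=\mathbb E(1+V)^{-1}$, and $V_-$ has the law of $V$. Since $\mathbb Ee^{-t/V}$ is a strictly increasing function of $\mathbb Ee^{-t/S}$, the laws of $S_-$ and $S$ agree. So do those of $R_-$ and $R$.

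By monotonicity, $\mathsf T^d\tilde R\to R$. Bounded convergence in (7) now gives $\mathcal P(\tilde R)\ge\lim_d\mathcal P(\mathsf T^d\tilde R)=0$. ∎

Let $Z,Z_1,Z_2,\dots$ be independent standard exponential variables. Define
$$J(a_1,\dots,a_m)=\ln\sum_ia_i-\mathbb E\ln\max_i(a_iZ_i)+\mathbb E\ln Z,$$
with $J=0$ if all arguments vanish. This function is symmetric and scale invariant.

Observe that $F(x)=x-I_\rho(1-\omega(x))$, and that
$$1-\omega(u(t))=1-\mathbb Ee^{-t\Sigma},\qquad 1-\omega(z(t))=\mathbb P\big[\max_{i\le r}R_iZ_i>t\big].$$
Moreover, both $\Delta z$ and $\Delta u$ integrate against $dt/t$ to $\mathbb E\ln(\tilde R/R)$. With $B_t=F+\Gamma-A_t$, it follows that
$$\mathcal P(\tilde R)=I_\rho\,\mathbb E\,\Delta J(R_1,\dots,R_r)+\int_0^\infty\Delta\Gamma(z(t))\frac{dt}t-\int_0^\infty\Delta B_t(z(t))\frac{dt}t.\tag{8}$$
Here $0\le B_t'\le1$, $B_t(0)=0$ and $B_t(1)=(q_t-q)I_\lambda\le e^{-t}$.

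The next lemma shows that $J$ is governed by the three largest inputs.

**Lemma 4.** *(a) The function $J$ vanishes for $m\le2$. If $m\ge2$, $a_1\ge\dots\ge a_m\ge0$ and $a_1>0$, then*
$$0\le J(a_1,\dots,a_m)-J(a_1,\dots,a_{m-1})\le a_m/a_1.$$
*(b) Let $Y_1,Y_2,Y_3$ be i.i.d. with values in an interval of length $\ell$. Then, uniformly in $\ell$ and in their law, as $h\to\infty$,*
$$\mathbb EJ(e^{Y_1},e^{Y_2},e^{Y_3})\ge\frac{2\zeta(3)-o(1)}{(\ell+2h)^2}.$$
*If their law is uniform on the interval, the expectation is at most $2\zeta(3)/\ell^2$.*

*Proof.* The minimum of independent exponentials is exponential. Inclusion-exclusion for the maximum therefore gives $J=0$ for $m\le2$, and
$$J(a,b,c)=\ln\frac{(a+b+c)(ab+bc+ca)}{(a+b)(b+c)(c+a)}=\sum_{n\ge1}\frac1n\,(a+b+c)^{-n}\Big(\frac1a+\frac1b+\frac1c\Big)^{-n}.\tag{9}$$

For (a), write $A=\sum_ia_i$, and let $P$ be the probability that $a_mZ_m$ is the maximum. Then $\partial J/\partial a_m=1/A-P/a_m$. Integrating from $a_m=0$, it suffices to prove $P\le a_m/A$ whenever $a_m$ is the smallest argument.

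Scale so that $a_m=1$, and induct on $m$, the case $m=1$ being trivial. Condition on which $a_iZ_i$ is smallest. Memorylessness and the induction hypothesis give
$$P\le\frac{\sum_{i<m}\frac1{a_i(A-a_i)}}{1+\sum_{i<m}\frac1{a_i}}=\frac1A\cdot\frac{\sum_{i<m}\big(\frac1{a_i}+\frac1{A-a_i}\big)}{1+\sum_{i<m}\frac1{a_i}}\le\frac1A,$$
because $A-a_i\ge m-1$.

For (b), we first compute the integral of $J$. If $a+b=1$, then
$$J(a,b,c)=\ln\frac{(1+c)(1+c/(ab))}{(1+c/a)(1+c/b)}.$$
As a function of $y=\ln c$, this is a second difference of $\ln(1+e^y)$ with steps $-\ln a$ and $-\ln b$. The second derivative of $\ln(1+e^y)$ has integral one, so the integral of $J$ over $y$ is $\ln a\ln b$. Consequently,
$$\iint J(1,e^y,e^{y'})\,dy\,dy'=\int_0^1\frac{\ln a\,\ln(1-a)}{a(1-a)}\,da=2\zeta(3).\tag{10}$$
This proves the upper bound.

For the lower bound, write the two negative powers in (9) as gamma integrals in variables $t,t'$. Substitute $t=\vartheta e^{-y}$ and $t'=\vartheta e^y$. With $\varphi_\vartheta(y)=e^{-2\vartheta\cosh y}$, we obtain a positive measure $\nu$ such that
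$$J(e^{y_1},e^{y_2},e^{y_3})=\iint\prod_{i=1}^3\varphi_\vartheta(y_i-y)\,dy\,\nu(d\vartheta).$$
Restrict $y$ to the given interval enlarged by $h$ on each side. Hölder's inequality gives
$$\mathbb EJ=\iint\big(\mathbb E\varphi_\vartheta(Y_1-y)\big)^3dy\,\nu(d\vartheta)\ge\frac1{(\ell+2h)^2}\int\Big(\int_{-h}^h\varphi_\vartheta\Big)^3\nu(d\vartheta).$$
As $h\to\infty$, the last integral increases to the integral in (10). ∎

### 3.3 Spacing of the quantiles

We now apply Lemma 3 to a law in which one band of quantiles is stretched or compressed. Call $(a,\sigma)$ a *cut* if $s\ge\sigma$ on $(0,a)$ and $s\le\sigma$ on $(a,1)$.

**Lemma 5.** *Let $(a,\sigma_a)$ and $(b,\sigma_b)$ be cuts with $0<a<b<1$ and $\sigma_b\ge-h/2$. Put $\ell=\sigma_a-\sigma_b$ and $b^+=\mathbb P[\ln R\ge\sigma_b-2h]$. Then, for every $\tilde\ell>0$,*
$$\begin{aligned}&(b-a)^3\chi(b)\frac{\kappa-o(1)}{(\ell+2h)^2}+\Gamma(a)\ell\\&\qquad\le(b-a)^3\chi(a)\Big(\frac\kappa{\tilde\ell^2}+\frac1{\tilde\ell^3}\Big)+\Gamma(b)\tilde\ell+4h\Gamma(b^+)+7e^{-h/4}.\end{aligned}$$
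*The $o(1)$ term depends only on $h$.*

*Proof.* Define a comparable variable by $\ln\tilde R=\tilde s(\mathsf x)$, where
$$\tilde s(x)=\begin{cases}s(x)+\tilde\ell-\ell+2h,&x<a\quad\text{(top)},\\ \sigma_b+h+\tilde\ell\,\dfrac{b-x}{b-a},&a<x<b\quad\text{(middle)},\\ s(x),&x>b\quad\text{(bottom)}.\end{cases}$$
We bound the three terms of (8) from above.

*First term.* At a check, keep only the inputs in the highest nonempty band. By Lemma 4(a), this does not increase the old value of $J$. It decreases the new value by at most $re^{-h}$, because the new bands are separated by $h$. Since $I_\rho\mathbb Er=1$, the total cost is at most $e^{-h}$.

After this reduction, the old and new values agree unless the three smallest labels $x_1<x_2<x_3$ all lie in $(a,b)$. Their joint density, multiplied by $I_\rho$, is $\chi(x_3)\in[\chi(b),\chi(a)]$. By Lemma 4, the old contribution is at least
$$(b-a)^3\chi(b)(\kappa-o(1))/(\ell+2h)^2.$$
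The new contribution of these three inputs is at most $(b-a)^3\chi(a)\kappa/\tilde\ell^2$.

Each further middle label $x_4$ adds at most $\exp(-(x_4-x_1)\tilde\ell/(b-a))$. The intensity of such quadruples, multiplied by $I_\rho$, is $-\chi'(x_3)$. Integrating over the three successive gaps and then over $x_3$ bounds their contribution by $(b-a)^3\chi(a)/\tilde\ell^3$.

*Second term.* We have $z(e^\sigma)=\mathbb P[\ln R+\ln Z>\sigma]$. Let $Y$ be $\ln Z$ clipped to $[-h,h]$, so that $\mathbb E|\ln Z-Y|\le2e^{-h}$. Since $\Gamma$ is 1-Lipschitz, replacing $\ln Z$ by $Y$ changes the term by at most $4e^{-h}$.

By Fubini's theorem, the term then equals $\int(\tilde s_1-s_1)\,d\Gamma$, where $s_1,\tilde s_1$ are the upper quantile functions of $\ln R+Y$ and $\ln\tilde R+Y$. These are within $h$ of $s,\tilde s$. They agree on $(b^+,1)$, since the two laws agree below $\sigma_b-h$ and put mass at most $b^+$ on the rest. Hence the integral is at most
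$$\int(\tilde s-s)\,d\Gamma+2h\Gamma(b^+)\le\Gamma(b)\tilde\ell-\Gamma(a)\ell+4h\Gamma(b^+).$$

*Third term.* In the top and middle bands, $\tilde R\ge e^{h/2}$. Thus $z-\tilde z\le te^{-h/2}$, and
$$-\Delta B_t(z)\le\min(te^{-h/2},e^{-t})\le\sqrt t\,e^{-t/2}e^{-h/4}.$$
The term is at most $\sqrt{2\pi}\,e^{-h/4}$.

For small $\epsilon$, the three exponentially small errors sum to at most $7e^{-h/4}$. Lemma 3 finishes the proof. ∎

This one inequality bounds the spacing in both directions.

**Lemma 6.** *Let $0<a<b\le q$, and let $\Lambda\in[\Gamma(b),\Gamma(1)]$ satisfy $\Lambda\ge\epsilon^{10}$. Put*
$$\ell_*=(b-a)\big(2\kappa\chi(a)/\Lambda\big)^{1/3}.$$
*For a fixed small $\eta>0$ and all small $\epsilon$, the following hold with absolute implied constants.*

*(a) Suppose that $s(b)\ge-h/2$ and*
$$\chi(b)\ge(1-\eta)\chi(a),\qquad\Gamma(b)-\Gamma(a)\le\eta\Lambda,\qquad\Lambda\ell_*\ge h\Gamma(1)/\eta.$$
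*Then $s(a)-s(b)\ge(1-O(\sqrt\eta))\ell_*$. If $\Lambda=\Gamma(b)$, then also $s(a)-s(b)\le(1+O(\sqrt\eta))\ell_*$.*

*(b) If $\Lambda=\Gamma(b)$, then, without the hypotheses of (a),*
$$s(a)\le\max(s(b),0)+O(\ell_*+h)\,\Gamma(b)/\Gamma(a).$$

*Proof.* For (a), apply Lemma 5 to the cuts $(a,s(a))$ and $(b,s(b))$ with $\tilde\ell=\ell_*$, and divide by $\Lambda\ell_*$. Writing $t=(s(a)-s(b)+2h)/\ell_*$, we get
$$\frac{1-O(\eta)}{2t^2}+\frac{\Gamma(a)}\Lambda(t-1)\le\frac12+O(\eta).$$
If $t\le1$, or if $\Lambda=\Gamma(b)$, this implies $1/(2t^2)+t\le3/2+O(\eta)$. The left side has its unique minimum $3/2$ at $t=1$, and the minimum is nondegenerate. So $|t-1|=O(\sqrt\eta)$ in these cases. Since $h\le\eta\ell_*$, part (a) follows.

For (b), let $\sigma=\max(s(b),0)+3h$. We may assume $s(a)>\sigma$. Then $b'=\mathbb P[\ln R>\sigma]$ lies in $(a,b]$, and $\mathbb P[\ln R\ge\sigma-2h]\le b$. Apply Lemma 5 to the cuts $(a,s(a))$ and $(b',\sigma)$ with $\tilde\ell=\ell_*+1$. Dropping its first term gives $\Gamma(a)(s(a)-\sigma)\le O(\ell_*+h)\Gamma(b)$. ∎

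### 3.4 A lower bound for every decoder

**Theorem 1.** *Along every sequence of ensembles that satisfy Assumption 2 with $\epsilon\to0$, and for every fixed $\gamma\in(0,1)$,*
$$\mathbb P[\ln V\le\gamma L]\le\gamma^3(1-3\ln\gamma)+o(1).\tag{11}$$
*In particular, $\ln\mathbb EV\ge(1-o(1))\,(18\zeta(3)/\epsilon)^{1/3}$.*

*Proof.* Fix $w\in(\gamma^3,1)$ and a small $\eta>0$. Divide $[a_w,a_{\eta^3}]$ into $O(r_{\max}/\eta^2)$ intervals of length at most $\eta^2/r_{\max}$. Define $\ell_*$ on each interval with $\Lambda=\Gamma(1)$. By (1) and Lemma 1(b),
$$\sum\ell_*\ge\Big(\frac{2\kappa}{\Gamma(1)}\Big)^{1/3}\int_{a_w}^{a_{\eta^3}}\chi^{1/3}\ge(w-3\eta-o(1))^{1/3}L.$$

In Lemma 6(a), the hypothesis on $s$ holds by (6), and the hypothesis on $\chi$ holds by the choice of mesh. At most $1/\eta$ intervals violate the hypothesis on $\Gamma(b)-\Gamma(a)$. Since $\chi\le I_\rho r_{\max}^3$, each has $\ell_*=O(\eta^2L)$, so together they contribute $O(\eta L)$. The intervals with $\ell_*<h/\eta$ contribute $O(hr_{\max}/\eta^3)=o(L)$.

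Sum Lemma 6(a) over the remaining intervals, and use (6) and the monotonicity of $s$. Since $\eta$ is arbitrary, we obtain $s(a_w)\ge(w^{1/3}-o(1))L$. By Lemma 1(a),
$$\mathbb P[\ln R_{(2)}\ge s(a_w)]\ge\mathbb P[\mathrm{Bin}(r,a_w)\ge2]\ge1-\Theta(w)-o(1).$$
Inequality (4) gives the same lower bound for $\mathbb P[\ln V>\gamma L]$. Letting $w\downarrow\gamma^3$ proves (11). The bound on the mean follows because $\Theta(\gamma^3)<1$ for every $\gamma<1$. ∎

**Remark 1.** The function $\Theta$ is the distribution function of a product of two independent uniform variables. The bound in (11) tends to zero with $\gamma$. Hence no choice of systematic positions protects the gradient: on all but an arbitrarily small fraction of its missing coordinates, the master loses at least order $\epsilon^{-1/3}$ bits.

By comparison, an $N\times K$ Gaussian generator matrix with $N'$ responses gives mean amplification $K/(N'-K-1)$. At the same rate and straggler fraction, this tends to $(1-q-\epsilon q)/(\epsilon q)$.

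### 3.5 Ensembles that meet the bound

Lemma 6 shows that the quantiles are closest together where $\Gamma$ is largest. The area between the curves should therefore be placed near $x=0$. The following construction lets us choose where it goes.

Call $\psi(y)=\sum_i\psi_iy^i$ a *shape* if it is a polynomial plus a positive multiple of $(1-y)^{-2/3}$, and
$$\psi(0)=0<\psi'(0),\qquad\psi>0\text{ on }(0,1),\qquad\int_0^1\psi=1.$$
Put $\Psi(y)=\int_0^y\psi$. Then $|\psi_i|=O(i^{-1/3})$, the ratio $\psi(y)/y$ is bounded below by a positive constant, and $\Psi(y)\asymp y^2$. Implied constants may now depend on $\psi$.

**Scheme 1 (Check-regular ensemble with a prescribed gap).** *Given a shape $\psi$ and a small $\epsilon$, proceed as follows.*

- *Let $n=\big\lceil\frac54\ln(1/\epsilon)\big/\ln\frac1{1-q}\big\rceil$ and $\rho(z)=z^n$.*
- *Expand $f^{-1}(y)-\frac\epsilon n\psi(y)$ as a power series, where $f^{-1}(y)=1-(1-y)^{1/n}$.*
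- *Truncate the series at the first index $i_0$ at which its coefficient sum reaches $q$. Reduce the last coefficient to make the sum exactly $q$. Call the result $g$, and put $\lambda=g/q$.*

We use the coordinate $\xi=-n\ln(1-x)$, in which $f(x)=1-e^{-\xi}$. The point $x=q$ corresponds to $\xi_0=\frac54\ln(1/\epsilon)+O(1)$.

**Lemma 7.** *For a fixed shape and small $\epsilon$, Scheme 1 gives an ensemble that satisfies Assumption 2 and has overhead $(1+o(1))\epsilon$. Uniformly for $0<x\le q$,*
$$x-g(f(x))\ge(1-o(1))\frac\epsilon n\psi(1-e^{-\xi}),\qquad\Gamma(x)\asymp\frac\epsilon n\min(1,\xi^2).\tag{12}$$
*Uniformly for $\xi$ in compact subsets of $(0,\infty)$, we have $\Gamma(x)=(1+o(1))\frac\epsilon n\Psi(1-e^{-\xi})$.*

*Proof.* The coefficients of $f^{-1}$ are $c_i=\frac1{ni}\prod_{j<i}(1-\frac1{nj})$. Their tails are
$$\sum_{j>i}c_j=\prod_{j\le i}\Big(1-\frac1{nj}\Big)=\exp\Big(-\frac{\ln i+O(1)}n\Big).$$
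For $i\le\epsilon^{-4/3}$, we have $c_i\asymp1/(ni)$ and $\frac\epsilon n|\psi_i|=o(c_i)$. In this range the perturbed coefficients are positive, and their partial sums change by $o(1/n)$. Hence $i_0\asymp\epsilon^{-5/4}$, and $\lambda$ is a degree distribution.

Consider the series $f^{-1}-g-\frac\epsilon n\psi$. Its coefficients vanish below $i_0$, are nonnegative up to $\epsilon^{-4/3}$, and have absolute value at most $c_i+\frac\epsilon n|\psi_i|$. If $y\le f(q)$, then $1-y$ is at least a constant times $\epsilon^{5/4}$. The terms beyond $\epsilon^{-4/3}$ then sum to $o(\epsilon y/n)$. This proves the first part of (12), and with it the success of peeling.

Integrating the series termwise gives, uniformly on $(0,1]$,
$$\bar\Gamma(y):=\int_0^y(f^{-1}-g)=\frac\epsilon n\Psi(y)+O\Big(\frac1{ni_0}+\frac{\epsilon}{ni_0^{1/3}}\Big)y^2=(1+o(1))\frac\epsilon n\Psi(y).$$
Taking $y=1$ in this estimate and using (1) gives the overhead.

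Inclusion of the regions between the curves gives $\bar\Gamma(f(x))\le\Gamma(x)\le\bar\Gamma(g^{-1}(x))$. We have $g^{-1}(x)\le x/g'(0)\le2\xi$, and $ng(y)\to-\ln(1-y)$ locally uniformly on $[0,1)$. The estimates for $\Gamma$ follow. ∎

The factor $1+o(1)$ in the overhead does not affect the estimates below.

**Theorem 2.** *There is a sequence of check-regular ensembles that satisfy Assumption 2, with $\epsilon\to0$ and check degree $O(\log(1/\epsilon))$, for which (11) holds with equality for every $\gamma\in(0,1)$ and*
$$\ln\mathbb EV=(1+o(1))\,(18\zeta(3)/\epsilon)^{1/3}.$$

*Proof.* Use Scheme 1 with a fixed shape, and write $s[\xi]$ for $s(x)$. Define
$$Q_\psi(\xi)=\frac13\int_\xi^\infty\Big(\frac{e^{-t}}{\Psi(1-e^{-t})}\Big)^{1/3}dt.$$
We claim that, for fixed $\xi>0$,
$$s[\xi]\le(Q_\psi(\xi)+o(1))L,\qquad s[\epsilon^2]\le(Q_\psi(0)+o(1))L.\tag{13}$$
We start from $s[\xi_0]\le0$, which holds because $R\le1$ when $W=1$. Note that $\chi(x)=n(n-1)e^{-\xi}/(1-x)^2$. Fix a small $\eta$, and descend through three ranges.

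- On $[1/\eta,\xi_0]$, use intervals of length at most one. By (12) and Lemma 6(b), the upper bound on $s$ increases by $O(e^{-1/(3\eta)}L+h\ln(1/\epsilon))$.
- On $[\eta,1/\eta]$, use a fixed fine mesh. By (6) and Lemma 7, Lemma 6(a) applies with $\Lambda=\Gamma(b)$. The numbers $\ell_*/L$ converge to the terms of a Riemann sum for $Q_\psi$, and the increase on each interval is at most $(1+O(\sqrt\eta))\ell_*$.
- On $[\epsilon^2,\eta]$, use dyadic intervals. Each has $\ell_*=O(\xi^{1/3}L)$. By Lemma 6(b), the bound increases by $O(\eta^{1/3}L+h\ln(1/\epsilon))$.

Letting $\epsilon\to0$, then refining the mesh, then letting $\eta\to0$ proves (13).

To control the mean, put $\tau=e^{s[\epsilon^2]}$. Then $\mathbb P[R>\tau]\le\epsilon^2/n$, and so $\mathbb P[S>n\tau]\le\epsilon^2$. In (2), a responding variable has $R'\le1$. A missing variable of degree two has $R'=S_1$, and this case has probability $g'(0)=(1-\epsilon\psi'(0))/n$. In all other cases, $R'\le\min(S_1,S_2)$. For any finite $K$, the truncated mean $\mu_K=\mathbb E\min(R,K)$ therefore satisfies
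$$\mu_K\le1+(1-\epsilon\psi'(0))\mu_K+n\tau+n\epsilon^2\mu_K.$$
Solving for $\mu_K$ and letting $K\to\infty$ gives $\mathbb ER=O((1+n\tau)/\epsilon)$. Since $\mathbb EV\le\mathbb ES=n\mathbb ER$, we conclude that $\ln\mathbb EV\le(Q_\psi(0)+o(1))L$.

Now take the shapes proportional to
$$m^3y(1-y)^m+(1-y)^{-2/3}-1.$$
As $m\to\infty$, we have $\Psi(y)\to1$ for every $y>0$, while $\Psi(y)/y^2$ stays bounded below uniformly in $m$. Dominated convergence gives $Q_\psi(\xi)\to e^{-\xi/3}$ for all $\xi\ge0$.

Let $m\to\infty$ slowly enough as $\epsilon\to0$. Then $\ln\mathbb EV\le(1+o(1))L$, and $s[\xi]\le(e^{-\xi/3}+o(1))L$ for every fixed $\xi>0$. The number of labels at a check that lie below the point with coordinate $\xi$ converges to a Poisson variable of mean $\xi$. By (4), whenever $e^{-\xi/3}<\gamma$,
$$\mathbb P[\ln V>\gamma L]\le1-e^{-\xi}(1+\xi)+o(1).$$
Letting $\xi\downarrow-3\ln\gamma$ and applying Theorem 1 completes the proof. ∎

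## 4 Peeling decoding: Accumulation of the noise

In each round of peeling, a check with exactly one unknown neighbor computes that neighbor from the others. A variable keeps the first value it obtains, with ties broken uniformly at random.

Let $\mathsf A_{\rm peel}$ be the mean squared error at a missing coordinate after $D$ rounds, in the limit $N\to\infty$ followed by $D\to\infty$. Coordinates not yet recovered contribute nothing to this mean. The scheme of [11] discards them, and their fraction tends to zero.

Put $x_{-1}=1$ and $x_d=g(f(x_{d-1}))$, so that $x_0=q$. Write
$$\delta_d=x_{d-1}-x_d,\qquad\rho_d=\rho(1-x_d),\qquad\rho'_d=\rho'(1-x_d).$$
On the tree, let $v_d$ be the mean variance of a variable message, given that it first becomes available in round $d$. Let $U_d=\sum_{i=0}^d\delta_iv_i$. Thus $v_0=1$ and $U_{-1}=0$.

**Proposition 2.** *For $d\ge0$, we have*
$$U_d=U_{d-1}+\delta_dv_d,\qquad v_{d+1}=\alpha_dv_d+\beta_dU_{d-1},\tag{14}$$
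*where*
$$\alpha_d=\frac{\rho_d'\delta_d}{\rho_d-\rho_{d-1}}\in\Big[1,\frac{\rho'_d}{\rho'_{d-1}}\Big],\qquad\beta_d=\frac{\rho'_d-\rho'_{d-1}}{\rho_d-\rho_{d-1}}\ge0.$$
*Moreover, $\mathsf A_{\rm peel}=\mathbb Ev_{\mathsf D}$, where $\mathbb P[\mathsf D\ge d+1]=I_\lambda^{-1}\int_0^{f(x_{d-1})}\lambda$.*

*Proof.* All inputs of a check message are available by round $d$ with probability $\rho_d$. The inputs come from independent subtrees, and their variances add. So the expected variance of the message on this event is $\rho_d'U_d$.

A variable selects its check message using only arrival times and an independent tie break. Hence
$$v_{d+1}=\frac{\rho'_dU_d-\rho'_{d-1}U_{d-1}}{\rho_d-\rho_{d-1}},$$
which gives (14). The bounds on $\alpha_d$ follow from the convexity of $\rho$. Finally, $\mathsf D$ is the recovery round of a missing variable. If that variable has degree $l$, then $\mathsf D\ge d+1$ with probability $f(x_{d-1})^l$. ∎

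**Theorem 3.** *Along every sequence of ensembles that satisfy Assumption 2 with $\epsilon\to0$,*
$$\ln\mathsf A_{\rm peel}\ge(1-o(1))\sqrt{27/\epsilon}.$$
*Some such sequence of check-regular ensembles, with check degree $O(\log(1/\epsilon))$, attains equality.*

*Proof.* *Lower bound.* By (14), the sequence $v_d$ is nondecreasing, and so $U_d\le v_{d+1}$. The arithmetic-geometric mean inequality gives
$$U_dv_{d+1}\ge(U_{d-1}+\delta_dv_d)(v_d+\beta_dU_{d-1})\ge\big(1+\sqrt{\delta_d\beta_d}\big)^2U_{d-1}v_d.$$
Since $U_0v_1\ge1-q$, we obtain
$$v_{d+1}\ge\sqrt{1-q}\,\prod_{i=1}^d\big(1+\sqrt{\delta_i\beta_i}\big).\tag{15}$$

Fix a small $\eta$, and put $a=a_{1-\eta}$, $b=a_{\eta^3}$ and $\delta(x)=x-g(f(x))$. We have $0\le\delta(x)\le x$ and $\delta'\le1$. Integrating over $[x-\delta(x),x]$ in (1) gives $f'(x)\delta(x)^2/2\le\Gamma(1)$. On $[0,b]$ we have $f'\ge I_\rho\eta^3$, so $\delta=O_\eta(\sqrt\epsilon)$ there.

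By Lemma 1(a), $a\ge\eta\epsilon^{1/4}$. The function $g'\circ f$ is nondecreasing, and $f'$ varies by a factor $1+o(1)$ over a distance $\epsilon^{1/3}$. For $x\in[a/2,b]$, it follows that
$$\epsilon^{1/3}-\delta(x)\le g(f(x))-g(f(x-\epsilon^{1/3}))\le(1+o(1))\,\epsilon^{1/3}(g\circ f)'(x).$$
Thus $\delta'\le o(1)$ on $[a/2,b]$.

Let $\mathcal D=\{d:x_{d-1}\in[a,b]\}$. For $d\in\mathcal D$, the preceding bound gives $\delta(x)\ge(1-o(1))\delta_d$ on $[x_d,x_{d-1}]$. By (1),
$$\sum_{d\in\mathcal D}\rho_d'\delta_d^2\le(1+o(1))\epsilon I_\rho.$$
These intervals cover $[a,b-\delta(b)]$. On each of them, $\chi=(1+o(1))\beta_d\rho_d'$ by the mean value theorem. Lemma 1(b) and Hölder's inequality now give
$$27I_\rho(1-4\eta-o(1))\le\Big(\sum_{d\in\mathcal D}(\beta_d\rho'_d)^{1/3}\delta_d\Big)^3\le\Big(\sum_{d\in\mathcal D}\sqrt{\delta_d\beta_d}\Big)^2\sum_{d\in\mathcal D}\rho_d'\delta_d^2.$$
Also, $\delta_d\beta_d=O_\eta(r_{\max}\sqrt\epsilon)=o(1)$ on $\mathcal D$. With $d^*=\max\mathcal D$, inequality (15) yields
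$$\ln v_{d^*+1}\ge\sqrt{27(1-4\eta-o(1))/\epsilon}.$$

A constant fraction of the missing coordinates is recovered this late. Indeed,
$$\mathbb P[\mathsf D\ge d^*+1]\ge\frac1{qI_\lambda}\Big(\int_0^{f(a)}f^{-1}-\Gamma(1)\Big)\ge\mathbb P[\mathrm{Bin}(r,a)\ge2]-\epsilon,$$
because the integral equals $\int_0^axf'(x)\,dx=I_\rho\mathbb P[\mathrm{Bin}(r,a)\ge2]$. By Lemma 1(a), this lower bound stays away from zero. Letting $\eta\to0$ proves the claim.

*Upper bound.* Use Scheme 1 with a fixed shape. Let $\xi_d$ be the coordinate of $x_d$, and put $\tau_d=\xi_{d-1}-\xi_d$ and $\bar U_d=nU_d/(1-x_d)$. Initially, $\bar U_0=v_1=n$. For $d\ge1$, (12) gives
$$\tau_d\ge\frac{n\delta_d}{1-x_d}\ge(1-o(1))\,\epsilon\,\psi(1-e^{-\xi_{d-1}}).\tag{16}$$
Since $\alpha_d\le e^{\tau_d}$ and $\beta_d\le n/(1-x_{d-1})$, recursion (14) implies
$$\bar U_d\le\bar U_{d-1}+\tau_dv_d,\qquad v_{d+1}\le e^{\tau_d}v_d+\bar U_{d-1}.\tag{17}$$

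Divide $[\epsilon^3,\xi_0]$ into $O(\ln^3(1/\epsilon))$ cells whose endpoints have ratio at most $1+1/h$. On each cell, $\psi(1-e^{-\xi})$ is constant up to a factor $1+o(1)$. Let $\tau\in[\epsilon^5,1]$ be the minimum over the cell of the right side of (16).

By (17), a step that starts and ends in the cell multiplies $\bar U_{d-1}+\sqrt\tau\,v_d$ by at most $\exp(\tau_d+\tau_d/\sqrt\tau)$. The single step that leaves the cell multiplies $\bar U_{d-1}+v_d$ by at most $2e^{\tau_d}$. Passing between these two quantities costs a factor at most $\tau^{-1/2}$ per cell. Since $\sum_d\tau_d\le\xi_0$, the first $d$ with $\xi_{d-1}\le\epsilon^3$ satisfies
$$\ln(\bar U_{d-1}+v_d)\le\frac{1+o(1)}{\sqrt\epsilon}\int_0^\infty\frac{d\xi}{\sqrt{\psi(1-e^{-\xi})}}+O(\ln^4(1/\epsilon)).\tag{18}$$

From then on, (17) multiplies $\bar U_{d-1}+\epsilon^{3/2}v_d$ by at most $1+2\epsilon^{3/2}$ per round. On the other hand, $\mathbb P[\mathsf D\ge d+1]\le\xi_{d-1}$. By (16), this bound is multiplied in each round by at most $1-c\epsilon$, for a constant $c>0$. Summing the resulting geometric series shows that the right side of (18) also bounds $\ln\mathsf A_{\rm peel}$.

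Finally, take the shapes
$$\psi(y)=\frac{(1-y)^{-2/3}-(1-y)^m}{3-1/(m+1)}.$$
As $m\to\infty$, the integral in (18) tends to $\sqrt3\int_0^\infty e^{-\xi/3}d\xi=\sqrt{27}$ by dominated convergence. Letting $m$ grow slowly as $\epsilon\to0$ completes the proof. ∎

**Remark 2.** The variance $V$ is approached by the local updates (2), with a number of rounds that does not grow with $N$. Reducing the loss from order $\epsilon^{-1/2}$ bits to order $\epsilon^{-1/3}$ bits therefore needs no dense linear algebra. The master has to keep averaging after a coordinate has first been recovered. We have not bounded the number of rounds in terms of $\epsilon$.

**Conclusion and future directions.** We have determined, to leading order, the precision that iteratively decodable real LDPC ensembles must lose near capacity, both under optimal decoding and under peeling. These results concern long codes at small overhead. They do not contradict the experiments of [11], which use a short code with ample redundancy.

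Our proofs do not cover entries of unequal magnitude, check degrees above $\epsilon^{-1/4}$, or structured graphs such as protographs and spatially coupled codes. It would be interesting to know whether one of these options combines successful peeling with an amplification polynomial in $1/\epsilon$.
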